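# The Exact Hierarchy of Stationary Graph, Sheaf and Resolvent Networks via Rigidity of Lifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the maps represented exactly by networks of stationary graph layers and by their directed, sheaf and resolvent variants. Pasechnyuk-Vilensky and Takáč identified four such hypothesis classes under admissible-lift assumptions and showed that they contain the proximal feed-forward class. For arbitrary convex potentials we remove the assumptions: each of the four classes is the set of all Lipschitz maps, and one layer suffices. For separable potentials, where only the graph couples the coordinates, we determine every inclusion. Proximal, undirected, directed and sheaf networks form a strictly increasing chain, and sheaf networks coincide with monotone resolvent networks. The separations hold against every finite depth and width and every choice of weights and separable convex potentials. They are witnessed by single layers on two, three and four vertices. The main tool is a rigidity theorem: an architecture that reproduces one generic stationary layer on one open set must contain a linear lift of that layer.

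## 1 Introduction

A stationary layer returns the equilibrium of a linear coupling and a convex potential. The coupling may be the Laplacian of a graph, of a directed graph or of a sheaf, or any monotone matrix. The equivalence theorem of Pasechnyuk-Vilensky and Takáč [1, Theorem 10] states that, under stability and admissible-lift assumptions,

$$\mathcal H(\mathsf{FFNN}_{\rm prox})\subseteq\mathcal H(\mathsf{FFNN}_{\rm res})=\mathcal H(\mathsf{FFGN})=\mathcal H(\mathsf{SGN})=\mathcal H(\mathsf{SFFN}).$$

These are the proximal, resolvent, graph, supra-graph and sheaf classes. Three questions remain. What is the common class, and is the first inclusion strict? Do the equalities hold for separable potentials, on which the parameter counts of [1] depend? And can undirected graphs simulate the non-orientable directed layers that [1] leaves aside?

We answer all three. First, with unrestricted potentials the four classes equal the set $\mathrm{Lip}$ of all Lipschitz maps, with no admissibility assumption. Second, with separable potentials, writing $\mathsf{DGN}$ for directed graph networks,

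$$\mathcal H(\mathsf{FFNN}_{\rm prox})\subsetneq\mathcal H_{\rm sep}(\mathsf{FFGN})=\mathcal H_{\rm sep}(\mathsf{SGN})\subsetneq\mathcal H_{\rm sep}(\mathsf{DGN})\subsetneq\mathcal H_{\rm sep}(\mathsf{SFFN})=\mathcal H_{\rm sep}(\mathsf{FFNN}_{\rm res})\subsetneq\mathrm{Lip}.\tag{1}$$

The difficulty lies in the first three strict inclusions. A competing network may be arbitrarily large, and each of its neurons carries an arbitrary nonsmooth activation that may depend on the target. Counting does not separate the classes, since on both sides a network is described by finitely many functions of one variable.

**Contributions.**

1. We prove that linear lifts are necessary and sufficient for exact simulation of generic separable layers (Theorem 1). This reduces a question about unknown functions to finitely many equations and sign conditions.
2. We prove that a generic layer on a connected graph with $n$ vertices cannot be unrolled into Lipschitz blocks of fewer than $n$ variables (Theorem 2).
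3. We show that every separable network above, of any depth, is exactly one separable sheaf layer on a single edge (Proposition 2).
4. We deduce the complete classification (Theorem 3).

**Relation to prior work.** The closest result is [1, Theorem 10]. Separable resolvent layers are the monotone equilibrium networks of [2]. The diagonal stability condition below, and its use for stacking layers, follow [3]. Liu, Ding, Osher and Yin [4] identify the fixed-point maps of unstructured regular operators with the locally Lipschitz maps. Wu, Zhang, Fang and Lin [5] separate equilibrium networks from feed-forward networks of limited depth and width. Sheaves are compared by the linear separation power of their diffusion in [6], and implicit sheaf layers are studied in [7]. We know of no earlier separation of the first four levels of (1) that allows arbitrary size and arbitrary activations.

Several ingredients are borrowed. The lift of a Lipschitz map to a gradient is due to Azagra, Le Gruyer and Mudarra [8]; related gradient and proximal steps underlie the approximation theorems of [9, 10]. Theorem 3(a) is a short consequence of that lift. Proposition 2 uses the self-dual variational principle of Brezis–Ekeland and Ghoussoub [11]. The last strict inclusion in (1) is the classical entropy argument of Vitushkin and Kolmogorov [12]. Lemma 4 is a weak form of Dorronsoro's theorem [13], and the induction in Theorem 2 is modelled on gate elimination in circuit complexity.

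## 2 Stationary Layers and Standing Conventions

We work over $\mathbb R$, as [1, Appendix D] permits, and read $\mathbb C^n$ as $\mathbb R^{2n}$. A *potential* is a proper closed convex function $\Phi$. It is *separable* if $\Phi(z)=\sum_j\phi_j(z_j)$. A *layer* is a map

$$R_{L,\Phi}=(I+L+\partial\Phi)^{-1},$$

and a *network* is a finite composition of layers and affine maps. Strongly convex potentials and strongly monotone operators, as used in [1], give the same networks after rescaling.

**Definition 1 (Architectural classes).**

1. In $\mathsf{FFNN}_{\rm prox}$, $L=0$ and $\Phi$ is separable, as in [1, Appendix D].
2. In $\mathsf{DGN}$, $L$ is a directed Laplacian: $(Lz)_k=\sum_l w_{kl}(z_k-z_l)$ with $w_{kl}\ge0$.
3. In $\mathsf{FFGN}$, moreover, $w_{kl}=w_{lk}$. The class $\mathsf{SGN}$ imposes the same layer equations and exact affine couplings as one system, so it represents the same maps.
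4. In $\mathsf{SFFN}$, $L$ is a sheaf Laplacian. We use only that these are symmetric positive semidefinite and include the matrices of the forms $\sum_{\{a,b\}}w_{ab}|z_a-U_{ab}z_b|^2$, with vector-valued $z_a$ and orthogonal $U_{ab}$.
5. In $\mathsf{FFNN}_{\rm res}$, a layer is the resolvent of any maximal monotone operator. Its separable layers are the $R_{L,\Phi}$ with $L+L^\top\succeq0$ and $\Phi$ separable.

We write $\mathcal H(\mathcal C)$ for the set of represented maps, over all input and output dimensions. The subset obtained with separable potentials is $\mathcal H_{\rm sep}(\mathcal C)$.

The proximal maps on $\mathbb R$ are exactly the nondecreasing 1-Lipschitz functions [14]. We call them *activations*. For separable $\Phi$ put $h_j=\operatorname{prox}_{\phi_j}$, let $h$ act coordinatewise, and write $R_{L,h}$ for the layer. Call $L$ *stable* if $\Pi(I+L)$ has positive definite symmetric part for some positive diagonal matrix $\Pi$.

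**Lemma 1 (Well-posedness).** Monotone matrices, directed Laplacians, and block lower triangular matrices with stable diagonal blocks are stable. If $L$ is stable, then

$$X_{L,h}(u)=u+Lh(u)$$

is a bijection and $R_{L,h}=h\circ X_{L,h}^{-1}$. The maps $X_{L,h}^{\pm1}$ are Lipschitz with constants depending only on $L$.

Stacking the $K$ neurons of a separable network gives

$$p+M\sigma(p)=Bx+b,\qquad \text{output}=C\sigma(p)+c.\tag{2}$$

Here $\sigma$ is a tuple of activations. The matrix $M$ is block lower triangular, with the layer couplings on its diagonal, so it is stable. We call any triple $(M,B,C)$ with $M$ stable an *architecture*.

| Result | Assumptions | Proof location |
|---|---|---|
| Lemma 1 | as stated | Appendix A |
| Lemma 2 | none | Appendix B.1 |
| Theorem 1 | $L$ stable | Appendix B.2 |
| Proposition 1 | two explicit matrices | Appendix B.3 |
| Theorem 2 | $L$ stable and irreducible | Appendix B.4 |
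| Proposition 2, Theorem 3 | none beyond the definitions | Appendix C |

## 3 Rigidity of Exact Simulations

Let $\mathcal A$ be the set of activations vanishing at $0$. It is compact and metrizable under locally uniform convergence. The *zoom* of a map $f$ at a point $a$ and scale $r>0$ is

$$f^{a,r}(u)=\frac{f(a+ru)-f(a)}r.$$

**Definition 2 (Universal activations).** A tuple $h\in\mathcal A^n$ is *universal* if every $g\in\mathcal A^n$ has the following two properties.

1. For each nonempty open $U\subset\mathbb R^n$, $g$ is a limit of zooms $h^{a_m,r_m}$ with $a_m\in U$ and $r_m\to0$.
2. It is a limit of zooms $h^{0,r_m}$ with $r_m\to\infty$.

**Lemma 2 (Genericity).** The universal tuples form a residual subset of $\mathcal A^n$.

**Definition 3 (Linear lift).** Let $L$ be an $n\times n$ matrix, and let $(M,B,C)$ have $K$ neurons, $n$ inputs and $n$ outputs. A *linear lift* of $L$ into $(M,B,C)$ is a pair of linear maps $\hat v,\hat q:\mathbb R^n\times\mathbb R^n\to\mathbb R^K$ of the variables $(z,y)$ such that

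$$(I+M)\hat v+\hat q=B\big((I+L)z+y\big),\qquad C\hat v=z,\tag{3}$$

and each neuron $k$ is of one of two kinds.

- It is *passive*: $(1-s)\hat v_k=s\hat q_k$ for some $s\in[0,1]$.
- It is a *copy* of some vertex $j$: $\hat v_k=\alpha z_j+\beta y_j$ and $\hat q_k=\alpha'z_j+\beta'y_j$, with the four coefficients all nonnegative or all nonpositive.

No potential appears in this definition.

**Theorem 1 (Rigidity of lifts).** For a stable $L$ and an architecture $(M,B,C)$, the following are equivalent.

1. For some universal $h$, some activations and biases make (2) agree with $R_{L,h}$ on a nonempty open set.
2. There is a linear lift of $L$ into $(M,B,C)$.
3. For every $h\in\mathcal A^n$, some activations and biases make (2) agree with $R_{L,h}$ on $\mathbb R^n$.

Define $(L_3z)_j=9(z_j-z_{j+1})$ for $j\in\mathbb Z/3$, the Laplacian of a directed triangle. Define the monotone matrix

$$L_4=4\Omega,\qquad \Omega=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}.$$

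**Proposition 1 (Two obstructions).** The matrix $L_3$ has no linear lift into the architecture of any $\mathsf{FFGN}$. The matrix $L_4$ has no linear lift into the architecture of any $\mathsf{DGN}$.

For explicit competitors we can allow multivariate activations. A *$k$-circuit* is a finite sequence of gates

$$v_i=f_i\big(A_i(x,v_1,\dots,v_{i-1})\big),$$

followed by an output affine in $(x,v)$. Each $A_i$ is affine with values in $\mathbb R^k$, and each $f_i:\mathbb R^k\to\mathbb R$ is any Lipschitz function. Recall that $L$ is *irreducible* if the digraph of its nonzero off-diagonal entries is strongly connected.

**Theorem 2 (Connected layers cannot be unrolled).** Let $n\ge2$, let $L$ be a stable irreducible $n\times n$ matrix, and let $h$ be universal. Then no $(n-1)$-circuit agrees with $R_{L,h}$ on a nonempty open set.

The arity is sharp, since $R_{L,h}$ is itself an $n$-circuit.

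## 4 Represented Architectural Hierarchy

**Proposition 2 (Collapse to one sheaf layer).** Every map of the form (2), with $M$ stable of size $K$, is represented by one separable sheaf layer between two affine maps. The base graph is a single edge, the stalks have dimension $2K$, and the connection is orthogonal.

**Theorem 3 (Classification of represented hypothesis classes).**

**(a)** With arbitrary potentials,

$$\mathcal H(\mathsf{FFNN}_{\rm res})=\mathcal H(\mathsf{FFGN})=\mathcal H(\mathsf{SGN})=\mathcal H(\mathsf{SFFN})=\mathrm{Lip}.$$

Every Lipschitz map $\mathbb R^d\to\mathbb R^{d'}$ is represented with one layer, on any prescribed weighted graph with $d+d'$ vertices.

**(b)** With separable potentials, the chain (1) holds.

**(c)** The first three strict inclusions in (1) are witnessed by single layers. Their couplings are, in order, the Laplacian of one edge, $L_3$ and $L_4$. For universal activations, no network of the smaller class agrees with the layer on any nonempty open set. There are also real-analytic strictly convex potentials for which no such network agrees with the layer on the whole space.

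**Remark 1 (Scope of the classification).** Part (a) extends [1, Theorem 10] to all maximal monotone operators, including those that are not of quadratic-plus-convex form. It also shows that an unrestricted potential makes the graph irrelevant. Part (b) shows that no reduction of general sheaf layers to graph networks can preserve separability. It shows likewise that orientability cannot simply be dropped from the directed reduction [1, Theorem 9] if separability is to be kept. Neither conclusion contradicts the conditional statement of [1, Theorem 10].

## 5 Discussion

The equivalences of [1] assume that suitable lifts exist. In the separable regime, Theorem 1 shows that an assumption of this kind is unavoidable: if any exact simulation of a generic layer exists, then a linear one exists in the same architecture. Feedback, edge direction and orthogonal transport each enlarge the represented class, and the last of these reaches all separable monotone equilibrium networks.

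The results concern exact representation and give no approximation rates. They concern the convex layers through which [1, Appendix D] defines its classes, and do not use the Schrödinger flow. Separability refers to real coordinates, and stalk dimensions are unbounded. Theorem 2 with $n=3$ shows that the first inclusion stays strict when each activation acts on one complex coordinate. We do not prove the second and third separations in that setting.

## References

1. D. Pasechnyuk-Vilensky and M. Takáč. Learning latent graph geometry via fixed-point Schrödinger-type activation: a theoretical study. arXiv:2507.20088.
2. E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. NeurIPS, 2020.
3. M. Revay, R. Wang and I. R. Manchester. Lipschitz bounded equilibrium networks. arXiv:2010.01732.
4. J. Liu, L. Ding, S. Osher and W. Yin. Expressive power of implicit models: rich equilibria and test-time scaling. ICLR, 2026.
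5. Z. Wu, Y. Zhang, C. Fang and Z. Lin. Separation and bias of deep equilibrium models on expressivity and learning dynamics. NeurIPS, 2024.
6. C. Bodnar, F. Di Giovanni, B. Chamberlain, P. Liò and M. Bronstein. Neural sheaf diffusion. NeurIPS, 2022.
7. R. Bourgerie, Š. Girdzijauskas and V. Fodor. Fixed points without fixed diffusion: implicit neural sheaves for convergent test-time computation. arXiv:2609.30277.
8. D. Azagra, E. Le Gruyer and C. Mudarra. Kirszbraun's theorem via an explicit formula. Canad. Math. Bull. 64, 2021.
9. D. Murari, T. Furuya and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
10. A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.
11. N. Ghoussoub. *Self-dual Partial Differential Systems and Their Variational Principles*. Springer, 2009.
12. A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk 14, 1959.
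13. J. R. Dorronsoro. A characterization of potential spaces. Proc. Amer. Math. Soc. 95, 1985.
14. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
15. D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. 274, 2018.

## Appendix overview

Appendix A establishes well-posedness. Appendix B contains the rigidity argument and the lower bounds; its central step is Lemma 5. Appendix C gives the constructions and assembles the classification.

## A Proofs for Section 2: well-posedness

**Proof traceability.** Lemma 1 is established here.

For a monotone $L$, take $\Pi=I$.

For a directed Laplacian, $I+L$ is strictly diagonally dominant with nonpositive off-diagonal entries. Its inverse is therefore nonnegative, and $\pi=(I+L)^{-\top}\mathbf 1$ is positive. With $\Pi=\operatorname{diag}\pi$, the matrix $\Pi(I+L)$ has row sums $\pi_k$ and column sums $1$. Its symmetric part is thus strictly diagonally dominant with positive diagonal, hence positive definite.

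For a block lower triangular matrix, take $\Pi=\operatorname{diag}(\varepsilon^{2\ell}\Pi_\ell)$. In the variables $\varepsilon^\ell v^\ell$, the quadratic form has fixed positive definite diagonal blocks and off-diagonal blocks of size $O(\varepsilon)$. It is positive definite for small $\varepsilon$.

Now let $L$ be stable and put $\Psi=\sum_j\Pi_{jj}\phi_j$. The inclusion $x\in(I+L)z+\partial\Phi(z)$ is equivalent to $\Pi x\in\Pi(I+L)z+\partial\Psi(z)$. The operator on the right is maximal monotone and strongly monotone, with a modulus independent of $\Phi$. By Minty's theorem [14], there is a unique solution $z$, and it is Lipschitz in $x$ uniformly in $\Phi$.

The inclusion also reads $z=h(x-Lz)$. Hence $u=x-Lz$ is the unique solution of $X_{L,h}(u)=x$, and the claims follow. ∎

## B Proofs for Section 3: rigidity and lower bounds

**Proof traceability.** Lemma 2, Theorem 1, Proposition 1 and Theorem 2 are established in that order.

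### B.1 Inserting patterns and packing non-affine balls

Say that $h$ *shows* $g$ at $(a,r)$ if $h^{a,r}=g$ on $[-1,1]^n$. For $0<\delta<1/2$, let $\mathcal A_\delta\subset\mathcal A$ consist of the functions with slopes in $[\delta,1-\delta]$. The union of these sets is dense in $\mathcal A$.

**Lemma 3 (Insertion).** Let $h\in\mathcal A_\delta$, $g\in\mathcal A$ and $H=2+2/\delta$. Let $T$ be an interval of length $Hr$ and midpoint $a$ whose interior avoids $0$. One can change $h$ inside $T$, by at most $Hr$, to an element of $\mathcal A$ that shows $g$ at $(a,r)$.

*Proof.* On $[a-r,a+r]$, replace $h'(t)$ by $g'((t-a)/r)$. This changes the integral by at most $2r$. Restore the integral by adding a constant to $h'$ on the rest of $T$, which has length $2r/\delta$. The constant has size at most $\delta$, so all slopes remain in $[0,1]$. ∎

Insertions on intervals with disjoint interiors can be made simultaneously.

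*Proof of Lemma 2.* Fix $g$ in a countable dense subset of $\mathcal A^n$, a rational open box $U$, and an integer $m$. Consider the condition

$$\sup_{[-m,m]^n}|h^{a,r}-g|<1/m.$$

The set of $h$ satisfying it for some $a\in U$ and $r<1/m$ is open. It is dense: approximate a given tuple by one in some $\mathcal A_\delta^n$, and insert $g^{0,m}$ at a small radius around a point of $U$ with nonzero coordinates.

The set of $h$ satisfying it for $a=0$ and some $r>m$ is also open. It is dense: keep a given $h_j$ on a long interval $[-s,s]$, and give it the derivative $g_j'(t/r)$ outside. Then $|h_j^{0,r}-g_j|\le s/r$.

Every element of the intersection of these countably many sets is universal. Baire's theorem completes the proof. ∎

A closed ball of radius $r$ is *$\varepsilon$-bent* for $f$ if, on that ball, $f$ has uniform distance at least $\varepsilon r$ from every affine function.

**Lemma 4 (Packing).** Let $f:\mathbb R^k\to\mathbb R$ be 1-Lipschitz. Consider finitely many $\varepsilon$-bent balls with centres in a ball $B(t_0,\rho)$ and radii $r_i\in2^{\mathbb Z}$, $r_i\le\rho$. Suppose that balls of equal radius are disjoint. Then

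$$\sum_i r_i^k\le C(k,\varepsilon)\rho^k.$$

*Proof.* Put $\Delta_\xi f(t)=f(t+\xi)-f(t)$ and

$$E_r[f](t)=r^{-2}\int_{|\xi|,|\eta|\le1}|\Delta_{r\xi}\Delta_{r\eta}f(t)|^2\,d\xi\,d\eta.$$

If $\int_{B(0,1)}E_1[f]=0$, continuity gives $\Delta_\xi\Delta_\eta f(0)=0$ for $|\xi|,|\eta|\le1$. Then $f$ is affine on $B(0,1)$. By Arzelà–Ascoli and scaling, there is $c=c(k,\varepsilon)>0$ such that the integral of $E_r[f]$ over any $\varepsilon$-bent ball of radius $r$ is at least $cr^k$.

These integrals involve $f$ only on $B(t_0,4\rho)$. Multiply $f-f(t_0)$ by a cutoff to obtain a 6-Lipschitz function $F$ that equals $f-f(t_0)$ there and vanishes outside $B(t_0,5\rho)$. Plancherel's theorem gives

$$c\sum_i r_i^k\le\sum_{r\in2^{\mathbb Z}}\int E_r[F]\le C\int\sum_{r\in2^{\mathbb Z}}\frac{\min(1,r^4|\omega|^4)}{r^2}|\widehat F(\omega)|^2d\omega\le C'\|\nabla F\|_2^2\le C''\rho^k.\qquad∎$$

### B.2 Proof of Theorem 1

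We use $u=X_{L,h}^{-1}(x)$ as the coordinate on the input space. By Lemma 1, the vector $p$ in (2) is then a $\Lambda$-Lipschitz function of $u$, where $\Lambda$ depends only on $L,M,B$.

A *realization over $h$* is a triple $(h,\sigma,p)$ with $h\in\mathcal A^n$, $\sigma\in\mathcal A^K$ and a $\Lambda$-Lipschitz map $p:\mathbb R^n\to\mathbb R^K$, such that $p(0)=0$ and

$$p(u)+M\sigma(p(u))=B\big(u+Lh(u)\big),\qquad C\sigma(p(u))=h(u)\qquad(u\in\mathbb R^n).\tag{4}$$

By Lemma 1, this says that the architecture, with activations $\sigma$ and no biases, represents $R_{L,h}$. The realizations form a compact set under locally uniform convergence. This set is invariant under the zooms

$$(h,\sigma,p)\mapsto\big(h^{a,r},\sigma^{p(a),r},p^{a,r}\big).$$

Zooming also removes any additive constants from (4).

A set of realizations is *full* if it contains one over each $h\in\mathcal A^n$. Neuron $k$ is *rigid* in a realization if $\sigma_k$ is linear, or if $p_k$ is a monotone function of a single coordinate $u_j$. Constant functions count as monotone.

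**Lemma 5 (Making one neuron rigid).** Let $\mathcal F$ be a closed, zoom-invariant, full set of realizations. The subset $\mathcal F'$ on which neuron $k$ is rigid has the same three properties.

*Proof.* Rigidity is preserved by zooms and limits, so only fullness needs proof. The projection of $\mathcal F'$ to $\mathcal A^n$ is compact. If it is not onto, it misses some $g\in\mathcal A_\delta^n$ with $\delta>0$. We derive a contradiction.

*Step 1: one pattern forces $\sigma_k$ to bend.* We claim that there is an integer $\rho$ with the following property. Whenever $(h,\sigma,p)\in\mathcal F$ and $h=g$ on $[-\rho,\rho]^n$, the function $\sigma_k$ has distance at least $1/\rho$ from the affine functions on $[-\rho,\rho]$.

Otherwise, letting $\rho\to\infty$ gives a realization in $\mathcal F$ over $g$ with $\sigma_k$ linear, contrary to the choice of $g$.

Put $g^*=g^{0,\rho}$ and $\varepsilon=\rho^{-2}$. Zooming at $(a,r/\rho)$ shows that, for every element of $\mathcal F$,

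$$h\text{ shows }g^*\text{ at }(a,r)\quad\Longrightarrow\quad B(p_k(a),r)\text{ is }\varepsilon\text{-bent for }\sigma_k.\tag{5}$$

*Step 2: different places receive different scales.* Take a universal $h^0$ and put $h=\delta\,\mathrm{id}+(1-2\delta)h^0\in\mathcal A_\delta^n$. In every open set, some zooms of $h$ with scales tending to $0$ converge to $g$.

For $m\ge2$, split $[0,1]$ into cells $[c/m,(c+1)/m]$, $0\le c<m$. The initial part of a cell, of length $m^{-2}$, is its *head*. The remainder is its *tail*. Choose $nm$ distinct radii $r_{j,c}\in2^{\mathbb Z}$ with

$$H\sum_{j,c}r_{j,c}\le m^{-2}.$$

Use Lemma 3 to modify $h_j$ on cell $c$, for each $j$ and $c$.

- In the head, insert $g_j^*$ once at each of the $nm$ radii.
- In the tail, insert $g_j^*$ at radius $r_{j,c}$ on as many consecutive intervals as fit, starting from the left.

Call the result $h^m$. Then $h^m\to h$. By fullness, choose $(h^m,\sigma^m,p^m)\in\mathcal F$. Along a subsequence these converge to some $(h,\sigma,p)\in\mathcal F$. Write $f_m=p_k^m$ and $f=p_k$.

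A *grid edge* $\gamma$ is a segment from $o$ to $o+e_j/m$, where $o\in\{0,1/m,\dots,(m-1)/m\}^n$. If $o_j=c/m$, put $r_\gamma=r_{j,c}$.

We attach to $\gamma$ a chain of points $a^1,\dots,a^t$. Their $j$th coordinates run through the midpoints of the tail insertions in cell $c$. For $l\ne j$, their $l$th coordinate is the midpoint of the insertion of radius $r_\gamma$ in the head beginning at $o_l$. By construction:

- $h^m$ shows $g^*$ at each $(a^i,r_\gamma)$;
- consecutive points are at distance $Hr_\gamma$;
- $a^1$ and $a^t$ are within $2\sqrt n\,m^{-2}$ of the respective ends of $\gamma$.

*Step 3: $f$ has bounded multiplicity.* A *crossing system of size $J$* consists of a nondegenerate compact interval $Y$ and $J$ closed axis-parallel segments in $(0,1)^n$, subject to two conditions. The image of each segment under $f$ contains $Y$. Segments parallel to the same axis have projections onto that axis with disjoint interiors.

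We show that $J$ is bounded. Fix a system, let $Y'$ be the middle half of $Y$, and take $m$ large.

On each segment choose two points where $f$ takes the two endpoint values of $Y$. Round their coordinates along the segment inward to the grid, and round their other coordinates down. This gives a straight path of at most $m$ grid edges. Since $f_m\to f$ uniformly on the cube, the values of $f_m$ at the ends of this path lie on opposite sides of $Y'$. By the condition on projections, all edges of all $J$ paths have different radii $r_\gamma$.

For each such edge, let $Y_\gamma$ be the part of $Y'$ between $f_m(a^1)$ and $f_m(a^t)$. Along one path, the intervals between the values of $f_m$ at successive grid points cover $Y'$. Hence, along each path,

$$\sum_\gamma|Y_\gamma|\ge|Y'|-4\sqrt n\,\Lambda/m\ge|Y|/4.$$

Every point of $Y_\gamma$ is within $\Lambda Hr_\gamma$ of some value $f_m(a^i)$. For large $m$, that value lies in $Y$. Among the values $f_m(a^i)$ lying in $Y$, choose a maximal subset with mutual distances greater than $2r_\gamma$, and let $\nu_\gamma$ be its size. Maximality gives

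$$|Y_\gamma|\le2(\Lambda H+2)\,\nu_\gamma r_\gamma.$$

By (5), the chosen values are centres of disjoint $\varepsilon$-bent intervals of radius $r_\gamma$ for $\sigma_k^m$. Different edges have different radii, so Lemma 4 applies to all these intervals together. Summing over the $J$ paths,

$$J|Y|/4\le2(\Lambda H+2)\sum_\gamma\nu_\gamma r_\gamma\le2(\Lambda H+2)\,C(1,\varepsilon)\,|Y|.$$

Thus $J$ is bounded independently of the system.

*Step 4: on some open box, $f$ is a monotone function of one coordinate.* This is clear if $f$ is constant on $(0,1)^n$. Otherwise a crossing system of size one exists, and we take a system of maximal size $J$.

Shrink $Y$ and the first segment, and replace $(f,Y)$ by $(-f,-Y)$ if necessary. Writing the coordinate along that segment first, we may assume that it is $[s,s']\times\{w^0\}$, with

$$f(s,w^0)<\min Y,\qquad f(s',w^0)>\max Y.$$

Choose an open box $T\times W$ in the cube, with $T\subset(s,s')$ and $w^0\in W$, on which $f$ takes values in $Y$. Take $W$ so small that both inequalities hold with $w^0$ replaced by any $w\in W$.

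Suppose that $f(t,w)>f(t',w')$ for two points of the box with $t\le t'$. Then the images of $[s,t]\times\{w\}$ and $[t',s']\times\{w'\}$ both contain

$$[f(t',w'),f(t,w)]\subset Y.$$

Replacing the first segment by these two gives a crossing system of size $J+1$, which is impossible. So $f(t,w)\le f(t',w')$ whenever $t\le t'$. Taking $t=t'$ shows that $f$ does not depend on $w$, and the claim follows.

Finally, zoom $(h,\sigma,p)$ at points of a compact sub-box, with scales tending to $0$, so that the first component converges to $g$. A subsequential limit lies in $\mathcal F$, and its neuron $k$ is rigid. This contradicts the choice of $g$. ∎

*Proof of (1) ⇒ (2).* By hypothesis, (4) holds up to additive constants on a nonempty open set of $u$. Zoom at points of a compact ball inside that set, with scales tending to $0$. The zoomed triples satisfy (4) on balls exhausting $\mathbb R^n$. Universality and Arzelà–Ascoli show that the set of all realizations is full.

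Apply Lemma 5 successively for $k=1,\dots,K$. We obtain a realization over the tuple $h_j(t)=\max(t,0)$ in which all neurons are rigid. Put $v=\sigma(p)$ and $q=p-v$, and define

$$\hat v(z,y)=\sum_j\big(v(e_j)z_j-v(-e_j)y_j\big),\qquad \hat q(z,y)=\sum_j\big(q(e_j)z_j-q(-e_j)y_j\big).$$

At $u=e_j$ and $u=-e_j$, the pair $(h(u),u-h(u))$ equals $(e_j,0)$ and $(0,-e_j)$. These pairs form a basis, so (4) gives (3).

If $\sigma_k(t)=st$, neuron $k$ is passive. Otherwise $p_k$ is a monotone function of some $u_j$. Since $\sigma_k$ and $\mathrm{id}-\sigma_k$ are nondecreasing, $v_k$ and $q_k$ are monotone functions of $u_j$ in the same direction. They vanish when $u_j=0$. Hence neuron $k$ is a copy of $j$.

*Proof of (2) ⇒ (3).* Given $h$, substitute $z=h(u)$ and $y=u-h(u)$, and put $v=\hat v$ and $p=\hat v+\hat q$. By (3),

$$p+Mv=BX_{L,h}(u),\qquad Cv=h(u).$$

A passive neuron has $v_k=sp_k$. For a copy of $j$, the functions $v_k$ and $p_k-v_k$ depend only on $u_j$ and are monotone in the same direction. Thus $v_k$ is a well-defined nondecreasing 1-Lipschitz function of $p_k$ on the range of $p_k$. Extend it to an activation $\sigma_k$. Uniqueness in Lemma 1 gives the claim.

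The implication (3) ⇒ (1) follows from Lemma 2. ∎

### B.3 Proof of Proposition 1

Suppose that $L$ has a linear lift into a network whose layer couplings are directed Laplacians. Restrict all linear forms to the subspace $y=-(I+L)z$, and identify forms in $z$ with vectors of $\mathbb R^n$. Then $z_j$ becomes $e_j$, and $y_j$ becomes

$$b_j=-(I+L)^\top e_j.$$

Let $\Gamma_j$ be the cone generated by $e_j$ and $b_j$. Let $V_k,Q_k$ be the restrictions of $\hat v_k,\hat q_k$.

Since $C\hat v=z$, some $V_k$ is nonzero. Consider the first layer containing such a neuron. The input term and the earlier layers contribute nothing to (3). So, with $k,l$ ranging over this layer,

$$V_k+Q_k+\sum_lw_{kl}(V_k-V_l)=0.\tag{6}$$

For each $k$, one of three cases holds:

- $V_k=0$;
- $Q_k$ is a nonnegative multiple of $V_k$;
- $V_k$ and $Q_k$ lie together in some $\Gamma_j$, or together in some $-\Gamma_j$.

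**The matrix $L_4$.** We have $\Omega^\top=-\Omega$ and $\Omega^2=-3I$. Put $\xi_j=(3I+2\Omega)e_j$. These vectors form a basis, so

$$N(V)=\max_j|\langle\xi_j,V\rangle|$$

is a norm. Since $(I+4\Omega)(3I+2\Omega)=-21I+14\Omega$,

$$\langle\xi_l,e_l\rangle=3,\quad\langle\xi_l,b_l\rangle=21,\qquad |\langle\xi_j,e_l\rangle|=2,\quad|\langle\xi_j,b_l\rangle|=14\quad(j\ne l).$$

Therefore $N=\langle\xi_l,\cdot\rangle$ on $\Gamma_l$. In particular, $N$ is additive on each of the cones $\pm\Gamma_l$.

Choose $k$ in the layer maximizing $N(V_k)>0$, and put $\bar w=\sum_lw_{kl}$. In either remaining case, (6) gives

$$(1+\bar w)N(V_k)\le N\big((1+\bar w)V_k+Q_k\big)=N\Big(\sum_lw_{kl}V_l\Big)\le\bar wN(V_k).$$

This is a contradiction.

**The matrix $L_3$.** Now assume $w_{kl}=w_{lk}$. The cone $\Gamma_j$ is generated by $e_j$ and $c_j=b_j/10=0.9e_{j+1}-e_j$. For $x\in\mathbb R^3$ define

$$\theta(x)=x_1+x_2+x_3,\qquad \eta_j(x)=0.4x_j+x_{j+1}+0.6x_{j+2}.$$

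The forms $\eta_j$ are linearly independent, so $N=\max(|\theta|,|\eta_1|,|\eta_2|,|\eta_3|)$ is a norm. Direct evaluation gives

$$\theta(c_j)=-0.1,\qquad\eta_j(c_j)=0.5,\qquad\eta_j(c_{j+1})=-0.46,\qquad\eta_j(c_{j+2})=-0.24.$$

Hence $N(e_j)=1$ and $N(c_j)=0.5$. Let $\omega$ be the skew bilinear form with $\omega(e_j,e_{j+1})=1/9$ for all $j$, so that $\omega(e_j,c_j)=0.1$.

For each $k$ we choose a linear form $\lambda_k$, with $|\lambda_k|\le N$ and $\lambda_k(V_k)=N(V_k)$, such that

$$\zeta_k=N(V_k)\lambda_k+\omega(V_k,\cdot)\qquad\text{satisfies}\qquad\zeta_k(Q_k)\ge0.$$

Every choice of $\lambda_k$ gives $\zeta_k(V_k)=N(V_k)^2$, and $\zeta_k=0$ if $V_k=0$. So any choice works in the first two cases. In the third case, by symmetry, let $V_k=se_j+tc_j$ with $s,t\ge0$.

- If $s\ge t$, then $V_k=(s-t)e_j+0.9te_{j+1}$. Thus $N(V_k)\le s-0.1t=\theta(V_k)$, and we may take $\lambda_k=\theta$. This gives $\zeta_k(e_j)=s-0.2t$ and $\zeta_k(c_j)=0.01t$.
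- If $s<t$, then $V_k=0.9se_{j+1}+(t-s)c_j$. Thus $N(V_k)\le0.4s+0.5t=\eta_j(V_k)$, and we may take $\lambda_k=\eta_j$. This gives $\zeta_k(e_j)=0.16s+0.1t$ and $\zeta_k(c_j)=0.3s+0.25t$.

In both subcases $\zeta_k\ge0$ on $\Gamma_j$, as required.

Because $\omega$ is skew and $|\lambda_k|\le N$,

$$(\zeta_k-\zeta_l)(V_k-V_l)\ge\big(N(V_k)-N(V_l)\big)^2\ge0.$$

Apply $\zeta_k$ to (6), sum over $k$, and use the symmetry of the weights:

$$0=\sum_kN(V_k)^2+\sum_k\zeta_k(Q_k)+\frac12\sum_{k,l}w_{kl}(\zeta_k-\zeta_l)(V_k-V_l).$$

The first sum is positive and the others are nonnegative, a contradiction. ∎

### B.4 Proof of Theorem 2

Suppose that some $(n-1)$-circuit agrees with $R_{L,h}$ on an open set, and take one with the fewest gates. The linear part $A:\mathbb R^n\to\mathbb R^{n-1}$ of the first gate, if there is one, may be assumed onto: factor it through a surjection and absorb the other factor into $f_1$. Rescale so that all gates are 1-Lipschitz.

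Zoom as in Appendix B.2, centring each gate at its own argument. By universality, every $R_{L,g}$ with $g\in\mathcal A^n$ is computed on $\mathbb R^n$ by a circuit with the same linear parts, no biases, and 1-Lipschitz gates $f=(f_i)$ vanishing at $0$. The set $\mathcal F$ of all such pairs $(g,f)$ is compact and zoom-invariant.

There is at least one gate. Indeed, for $g_j(t)=\max(t,0)$ the range of $R_{L,g}$ is the nonnegative orthant, so this map is not linear.

By minimality, $f_1$ is not affine for any $(h,f)\in\mathcal F$, since an affine gate can be removed. The compactness argument in Step 1 of Lemma 5 therefore gives $g^*\in\mathcal A^n$ and $\varepsilon>0$ such that, for every $(g,f)\in\mathcal F$,

$$g\text{ shows }g^*\text{ at }(a,r)\quad\Longrightarrow\quad B\big(AX_{L,g}(a),r\big)\text{ is }\varepsilon\text{-bent for }f_1.\tag{7}$$

Let $\xi$ span $\ker A$. For $D=\operatorname{diag}(d_1,\dots,d_n)$, put $\kappa(D)=(I+LD)^{-1}\xi$. This is a rational function of $D$, regular at $0$. Let $Z$ be the set of $j$ with $\kappa_j\equiv0$. It is a proper subset of the indices, because $\kappa(0)=\xi$. For $j\in Z$ and $l\notin Z$,

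$$0\equiv\partial\kappa_j/\partial d_l=-\big((I+LD)^{-1}L\big)_{jl}\,\kappa_l.$$

The first factor must vanish identically, and setting $D=0$ gives $L_{jl}=0$. Irreducibility forces $Z=\emptyset$. We can thus fix $D$, with diagonal entries in $(0,1)$, for which no coordinate of $\kappa=\kappa(D)$ vanishes.

Choose $\tau$ with $\tau\min_j|\kappa_j|\ge2$. For an arbitrary integer $J$, consider the cubes

$$U_i=i\tau\kappa+[0,1]^n,\qquad1\le i\le J.$$

Their projections onto each axis are disjoint and avoid $0$. The surjection $A(I+LD)$ annihilates $\kappa$, so it maps all these cubes onto the same convex body $E\subset\mathbb R^{n-1}$.

Choose distinct small radii $r_i\in2^{\mathbb Z}$. Starting from the tuple $u\mapsto Du$, fill the $j$th projection of $U_i$ with consecutive insertions of $g_j^*$ at radius $r_i$, for all $i$ and $j$. Call the result $g$, and choose $(g,f)\in\mathcal F$.

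All constants below are independent of $J$ and of the radii. On $U_i$ we have $g(u)=Du+O(r_i)$. Every point of $U_i$ is within $O(r_i)$ of a point $a\in U_i$ such that $g$ shows $g^*$ at $(a,r_i)$. The corresponding centres $AX_{L,g}(a)$ therefore have Hausdorff distance $O(r_i)$ from $E$.

By comparing volumes, a maximal subset of these centres with mutual distances greater than $2r_i$ has at least $cr_i^{-(n-1)}$ elements, with $c>0$. By (7), Lemma 4 applies to the resulting balls for all $i$ together. It gives $cJ\le C$, which fails for large $J$. ∎

## C Proofs for Section 4: constructions and classification

**Proof traceability.** Proposition 2 and the three parts of Theorem 3 are established here.

### C.1 Proof of Proposition 2

Let $\Pi$ witness the stability of $M$, and write $\sigma_k=\operatorname{prox}_{\phi_k}$. Put

$$G=\Pi(I+M),\qquad\Psi(v)=\sum_k\Pi_{kk}\phi_k(v_k),\qquad s=\Pi(Bx+b).$$

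There is $\mu>0$ with $\langle v,Gv\rangle\ge\mu|v|^2$. By Appendix A, the system $Gv+y=s$, $y\in\partial\Psi(v)$ has exactly one solution, and its first component is $\sigma(p)$. By the Fenchel–Young inequality,

$$\mathcal E(v,y)=\Psi(v)+\Psi^*(y)-\langle v,y\rangle+\mu^{-1}|Gv+y-s|^2$$

is nonnegative and vanishes exactly at that solution.

The conjugate $\Psi^*$ is separable. With $r=Gv+y$, the homogeneous quadratic part of the last two terms is

$$\langle v,Gv\rangle-\langle v,r\rangle+\mu^{-1}|r|^2,$$

which is positive definite. Multiply $\mathcal E$ by a large constant. Then $\xi=(v,y)\in\mathbb R^{2K}$ is the unique minimizer of

$$\tfrac12\langle\xi,Q\xi\rangle+\Theta(\xi)-\langle B'x+b',\xi\rangle,$$

where $\Theta$ is a separable potential and $Q\succeq2I$.

Write $Q=I+U\operatorname{diag}(\lambda)U^\top$, with $U$ orthogonal and $\lambda_k\ge1$. Choose $w>\max_k\lambda_k$ and put $c_k=w\lambda_k/(w-\lambda_k)\ge1$. Since $wc_k/(w+c_k)=\lambda_k$,

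$$\tfrac12\langle\xi,Q\xi\rangle=\min_\eta\Big(\tfrac12|\xi|^2+\tfrac12|\eta|^2+\tfrac w2|\xi-U\eta|^2+\tfrac12\sum_k(c_k-1)\eta_k^2\Big).$$

Hence $\xi$ is the first stalk of a sheaf layer on one edge of weight $w$ and connection $U$. Its potential is $\Theta(\xi)+\frac12\sum_k(c_k-1)\eta_k^2$, and its input is $(B'x+b',0)$. The output $Cv+c$ is affine in $\xi$. ∎

### C.2 Proof of Theorem 3(a)

Resolvents of maximal monotone operators are 1-Lipschitz, so all four classes lie in $\mathrm{Lip}$. A graph layer belongs to each class. It remains to represent a Lipschitz map $f:\mathbb R^d\to\mathbb R^{d'}$ with a prescribed graph Laplacian $L$ of size $d+d'$.

We use the Whitney–Glaeser extension theorem in the following form [15]. Let $E\subset\mathbb R^N$, and suppose that $F_0:E\to\mathbb R$ and $G:E\to\mathbb R^N$ satisfy, for some $c$ and all $a,b\in E$,

$$|G(a)-G(b)|\le c|a-b|,\qquad|F_0(a)-F_0(b)-\langle G(b),a-b\rangle|\le c|a-b|^2.$$

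Then some $F\in C^1(\mathbb R^N)$ with globally Lipschitz gradient satisfies $F=F_0$ and $\nabla F=G$ on $E$.

Following [8], apply this to $E=\mathbb R^d\times\{0\}\subset\mathbb R^{d+d'}$, with $F_0=0$ and $G(x,0)=(0,f(x))$. Choose $\varepsilon>0$ with $\varepsilon\operatorname{Lip}(\nabla F)\le1/2$, and set

$$\tau=\frac2{3(1+\|L\|)},\qquad\Psi=\tau\big(\tfrac12|\cdot|^2+\varepsilon F\big).$$

Then $\Psi$ is strongly convex, and $\nabla\Psi$ is $(1+\|L\|)^{-1}$-Lipschitz. So $\Psi^*$ is differentiable and $(1+\|L\|)$-strongly convex. It follows that

$$\Phi(z)=\Psi^*(z)-\tfrac12\langle z,(I+L)z\rangle$$

is convex, and that $R_{L,\Phi}=(\nabla\Psi^*)^{-1}=\nabla\Psi$. In particular,

$$R_{L,\Phi}(x,0)=\big(\tau x,\ \tau\varepsilon f(x)\big),$$

and a linear readout returns $f(x)$. ∎

### C.3 Proof of Theorem 3(b) and (c)

**Inclusions.** A proximal layer is a layer on an edgeless graph, and a graph Laplacian is a directed Laplacian. Sheaf Laplacians are monotone. By Lemma 1 and Proposition 2, both $\mathcal H_{\rm sep}(\mathsf{DGN})$ and $\mathcal H_{\rm sep}(\mathsf{FFNN}_{\rm res})$ lie in $\mathcal H_{\rm sep}(\mathsf{SFFN})$. Together with Definition 1, this gives all inclusions and equalities in (1).

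**The first three separations.** Let $h$ be universal. A proximal network is a 1-circuit, so Theorem 2, applied to the Laplacian of one edge, gives the first separation. Theorem 1 and Proposition 1 give the second for $R_{L_3,h}$ and the third for $R_{L_4,h}$. Each holds on every nonempty open set.

**Analytic potentials.** Convolve each $h_j$ with a Gaussian and subtract the value at $0$, obtaining $\tilde h_j\in\mathcal A$. This function is real-analytic, and $\tilde h_j-h_j$ is bounded. Hence every element of $\mathcal A^n$ is still a limit of zooms $\tilde h^{0,r_m}$ with $r_m\to\infty$.

The identity is one such limit, so $\tilde h_j$ is onto $\mathbb R$. Since $h_j$ is neither zero nor the identity, $0<\tilde h_j'<1$ everywhere. Thus $\tilde h_j=\operatorname{prox}_{\phi_j}$, where $\phi_j'=\tilde h_j^{-1}-\mathrm{id}$ defines a real-analytic strictly convex potential.

Suppose that a network of the smaller class represented $R_{L,\tilde h}$ on $\mathbb R^n$. Zoom along scales for which $\tilde h^{0,r_m}\to h$. A subsequential limit is a realization over $h$ with the same architecture, contrary to the separations just proved.

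**The last separation.** For each $m$, divide $[0,1]^2$ into $m^2$ equal squares $S$, and consider the $2^{m^2}$ functions

$$\sum_S\pm\operatorname{dist}(x,\mathbb R^2\setminus S).$$

They are 1-Lipschitz and have mutual uniform distances at least $1/m$. Place all of them, for all $m$, on disjoint unit squares. This gives one 1-Lipschitz function $f$ on $\mathbb R^2$.

Suppose that (2) represents $f$. After translation, each of the displayed functions is represented on $[0,1]^2$ by the same architecture, with no biases and some $\sigma\in\mathcal A^K$. By Lemma 1, all preactivations lie in a fixed bounded interval $T$.

Let $\sigma$ and $\tilde\sigma$ differ by at most $\varepsilon$ on $T$. The preactivation $\tilde p$ belonging to $\tilde\sigma$ satisfies

$$\tilde p+M\sigma(\tilde p)=Bx+O(\varepsilon).$$

By Lemma 1, the two outputs differ by $O(\varepsilon)$. The restrictions of $\mathcal A^K$ to $T$ have an $\varepsilon$-net of size $\exp(O(1/\varepsilon))$. Taking $\varepsilon$ to be a small fixed multiple of $1/m$ gives $2^{m^2}\le\exp(O(m))$, which is false for large $m$. Therefore $f\notin\mathcal H_{\rm sep}(\mathsf{FFNN}_{\rm res})$. ∎
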